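\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Ass}{Assumption}
\newcommand{\vect}[1]{\boldsymbol{#1}}

\begin{document}
\title{Finite-time enclosing control for multiple moving targets: a short proof by cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang proposed a continuous estimator and a control law with which a team of followers surrounds several moving targets in finite time, up to an adjustable error. We derive his three convergence theorems from one elementary lemma: the split of the team into two groups that maximizes the difference of their mean errors has a gap between the groups. Summing the dynamics over one group then settles both the estimator and the angular spacing. We assume a connected undirected network, bounded target speeds and fixed nonempty sets of observers. As is implicit in the original, the internal states initially sum to zero, no follower starts at its own estimate, and the included angles sum to $2\pi$. The argument gives explicit settling times and corrects the accuracy constant computed in the original proof.
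\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{urrounding} a set of targets is a basic task for a team of mobile agents. The agents, called followers, must reach a circle around the targets and travel along it with prescribed angles between them.

For a single moving target, solutions include cyclic pursuit \cite{KS} and the local strategy of \cite{GYL}. With several targets, the followers must also estimate the center of the circle. Static targets are treated in \cite{CRC}. For moving targets, a signum estimator tracks the center exactly after a finite time \cite{CCR,SLT}, at the price of chattering.

Zhang \cite{Z} replaces the signum by a fractional power and adds a finite-time spacing controller. His main result consists of three statements. The estimates reach an adjustable neighborhood of the center \cite[Thm.~3]{Z}, the pattern is formed exactly around the estimates \cite[Thm.~4]{Z}, and the real errors are therefore bounded after a finite time \cite[Thm.~5]{Z}. The proof uses three Lyapunov functions, two algebraic lemmas, a finite-time Lyapunov criterion, and the theorem of Bhat and Bernstein on homogeneous systems \cite{BB}.

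The closest alternative is the consensus theory of Wang and Xiao \cite{WX}. It covers the estimator for static targets, and the angle dynamics once the radii have settled. It treats these with two different Lyapunov functions, using Laplacian quadratic forms, a power-sum inequality and a compactness argument.

Here both systems are handled by one function, the largest difference between the mean of a group and the mean of its complement. Its ingredients have precedents. Sums over the extreme agents are used for consensus in \cite{HT}, and gaps across cuts in \cite{NOOT}. Bounding the sums of the largest values by a fixed profile is the concentration comparison of nonlinear diffusion; see \cite[Sec.~5.1]{FVV}. For equal weights, our function is a multiple of the dual total variation norm of the complete graph \cite[Prop.~3]{BBJ}. We know of no earlier use of it as a Lyapunov function for these systems, and no result of these papers is needed below.

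Under the assumptions of Section~\ref{sec:problem}, this note provides:
\begin{enumerate}
\item One lemma on cuts, proved by moving a single agent from one group to the other.
\item Proofs of all three theorems from this lemma and scalar integration. They use no homogeneity theory, Laplacians, compactness or power-sum inequalities.
\item Explicit tuning rules. The theorems of \cite{Z} state no value for the accuracy, but their proofs compute one that does not depend on the team size. Section~\ref{sec:example} shows that this value is false in general, and we replace it.
\end{enumerate}

\section{Preliminaries}

Let $n\ge2$. Fix weights $\mu_1,\dots,\mu_n>0$ with sum $1$, and let $\mu_*=\min_i\mu_i$. A \emph{cut} is a nonempty proper subset of $\{1,\dots,n\}$. For any subset $S$ and any $x\in\mathbb R^n$ with $\sum_i\mu_ix_i=0$, put $\mu(S)=\sum_{i\in S}\mu_i$ and
\[
X(S)=\sum_{i\in S}\mu_ix_i,\qquad h(S)=\mu(S)\bigl(1-\mu(S)\bigr)\le\tfrac14 .
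\]
Since $X(S^c)=-X(S)$, the ratio $X(S)/h(S)$ is the weighted mean of $x$ on $S$ minus its weighted mean on $S^c$. Define
\[
V=\max_{S\text{ a cut}}\frac{X(S)}{h(S)} .
\]

\begin{lemma}\label{lem}
Let $x(t)$ be locally Lipschitz with $\sum_i\mu_ix_i=0$. Then $V(t)$ is locally Lipschitz and
\begin{equation}\label{eq:size}
\|x\|_\infty\le V\le\max_ix_i-\min_ix_i .
\end{equation}
For almost every $t$, any maximizing cut $S$ satisfies
\begin{align}
x_i-x_j&\ge2\mu_*V\qquad(i\in S,\ j\notin S),\label{eq:gap}\\
h(S)\dot V&=\sum_{i\in S}\mu_i\dot x_i .\label{eq:rate}
\end{align}
\end{lemma}

\begin{proof}
The cut $\{i\}$ and its complement give $V\ge|x_i|/(1-\mu_i)$. A difference of two means is at most the range of $x$. This proves \eqref{eq:size}.

Every subset $S'$ satisfies $X(S')\le Vh(S')$, including the empty and the full set, and equality holds for $S$. Subtract this equality from the inequalities for $S\setminus\{i\}$ and $S\cup\{j\}$. After division by $\mu_i$ and $\mu_j$, we get
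\[
x_i\ge V\bigl(1-2\mu(S)+\mu_i\bigr),\qquad
x_j\le V\bigl(1-2\mu(S)-\mu_j\bigr).
\]
Their difference gives \eqref{eq:gap}.

Finally, $V$ is a maximum of finitely many locally Lipschitz functions, so it is locally Lipschitz. Take a time $t$ at which $x$ and $V$ are differentiable, and fix a cut $S$ that is maximizing at $t$. The nonnegative function $h(S)V-X(S)$ vanishes at $t$, so its derivative there is zero. This is \eqref{eq:rate}.
\end{proof}

\section{Problem formulation}\label{sec:problem}

The model is that of \cite{Z}. In the plane, $m$ targets and $n\ge2$ followers move according to
\[
\dot{\vect q}_l=\vect v_l\quad(1\le l\le m),\qquad
\dot{\vect p}_i=\vect u_i\quad(1\le i\le n).
\]
The center of the targets is $\bar{\vect q}=\frac1m\sum_l\vect q_l$.

\begin{Ass}\label{a1}
The followers communicate over a connected undirected graph with unit weights. The neighbor set of $i$ is $\mathcal N_i$.
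\end{Ass}
\begin{Ass}\label{a2}
The position of target $l$ is observed by a fixed nonempty set $\mathcal O_l$ of followers.
\end{Ass}
\begin{Ass}\label{a3}
$\|\vect v_l(t)\|_2\le\beta$ for all $l$ and $t$.
\end{Ass}

The goal is a circle of radius $\rho_d>0$ around $\bar{\vect q}$, on which the angle from follower $i$ to its successor is $a_i>0$. Here $\sum_ia_i=2\pi$, and we write $a_*=\min_ia_i$.

All gains are positive. Each exponent $\alpha_1,\alpha_2,\alpha_3>1$ is a ratio of odd integers, so $u\mapsto u^{1/\alpha_k}$ is odd and increasing. It acts on vectors by coordinates.

Follower $i$ keeps an estimate $\vect r_i$ of $\bar{\vect q}$, built from an internal state $\vect\Phi_i$ as in Section~\ref{sec:est}. Let $(\rho_i',\theta_i')$ be the polar coordinates of $\vect p_i-\vect r_i$. Initially the successor $i_+$ is the next follower in the counterclockwise order of the $\theta_i'$, and $\bar\theta_i'\ge0$ is the angle from $\theta_i'$ to $\theta_{i_+}'$. The following conditions are used without being listed in \cite{Z}, as is the constancy of the sets $\mathcal O_l$.

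\begin{Ass}\label{a4}
(i) $\sum_i\vect\Phi_i(0)=\vect0$.
(ii) $\vect p_i(0)\ne\vect r_i(0)$ for all $i$.
(iii) At all times $i\mapsto i_+$ is a single cycle and $\sum_i\bar\theta_i'=2\pi$.
\end{Ass}

Condition (iii) is automatic unless one follower overtakes another. In that event we allow either of two conventions, both of which preserve (iii):
\begin{enumerate}
\item[(C1)] Successors stay fixed and $\bar\theta_i'$ varies continuously, possibly becoming negative.
\item[(C2)] When an included angle would turn negative, successors are reassigned to restore the counterclockwise order.
\end{enumerate}
The theorems apply to every solution on $[0,\infty)$; uniqueness is not used.

\section{Continuous finite-time estimator}\label{sec:est}

The estimator of \cite{Z} is
\begin{equation}\label{eq:est}
\begin{aligned}
\vect r_i&=\vect\Phi_i+\frac nm\sum_{l:\,i\in\mathcal O_l}\frac{\vect q_l}{|\mathcal O_l|},\\
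\dot{\vect\Phi}_i&=k_e\sum_{j\in\mathcal N_i}(\vect r_j-\vect r_i)^{1/\alpha_1}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a4}(i) hold. Put $R_0=\max_{i,j}\|\vect r_i(0)-\vect r_j(0)\|_2$ and, for any $\eta>0$,
\[
T_1=\frac{nR_0}{4\eta},\qquad
\epsilon=\frac n{\sqrt2}\left(\frac{(n-1)\beta+\eta}{k_e}\right)^{\alpha_1}.
\]
Then $\|\vect r_i-\bar{\vect q}\|_2\le\epsilon$ for all $i$ and all $t\ge T_1$.
\end{theorem}

\begin{proof}
Fix one coordinate of the plane, and let $x_i$ and $v_l$ be that coordinate of $\vect r_i-\bar{\vect q}$ and $\vect v_l$. Sum \eqref{eq:est} over a set $S$. The edges inside $S$ cancel, which leaves
\begin{align*}
\sum_{i\in S}\dot x_i={}&-k_e\sum_{i\in S}\ \sum_{j\in\mathcal N_i\setminus S}(x_i-x_j)^{1/\alpha_1}\\
&+\frac1m\sum_l\Bigl(n\frac{|\mathcal O_l\cap S|}{|\mathcal O_l|}-|S|\Bigr)v_l .
\end{align*}
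For the full set the right side is zero, so $\sum_ix_i$ keeps its initial value $0$. Apply Lemma~\ref{lem} with $\mu_i=1/n$, and let $S$ be a maximizing cut. At least one edge leaves $S$, and \eqref{eq:gap} applies to every such edge. The coefficient in parentheses lies between $-|S|$ and $n-|S|$, so its modulus is at most $n-1$. Hence \eqref{eq:rate} gives, almost everywhere,
\[
n\,h(S)\dot V\le-k_e(2V/n)^{1/\alpha_1}+(n-1)\beta .
\]
Whenever $V\ge\epsilon/\sqrt2$, the right side is at most $-\eta$, so $\dot V\le-4\eta/n$. By \eqref{eq:size}, $V(0)\le R_0$, and therefore $|x_i|\le V\le\epsilon/\sqrt2$ for all $t\ge T_1$. Combining the two coordinates finishes the proof.
\end{proof}

The threshold can be tuned in two ways.
\begin{enumerate}
\item For a desired time $T_d$ and accuracy $\epsilon_d$, take $\eta>nR_0/(4T_d)$ and
\[
k_e\ge\bigl((n-1)\beta+\eta\bigr)\bigl(n/(\sqrt2\,\epsilon_d)\bigr)^{1/\alpha_1}.
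\]
\item For a fixed gain $k_e>(n-1)\beta$, take $\eta<k_e-(n-1)\beta$. Then $\epsilon\to0$ as $\alpha_1\to\infty$, while $T_1$ is unchanged.
\end{enumerate}

\section{Controller analysis}

\subsection{Finite-time enclosing controller}

The estimated errors are $z_i=\rho_i'-\rho_d$ and $\delta_i=\bar\theta_i'/a_i-1$. Assumption~\ref{a4}(iii) gives $\sum_ia_i\delta_i=0$. Let $\vect\varphi_i$ be the unit vector along $\vect p_i-\vect r_i$, let $\vect\varphi_i^\perp$ be its counterclockwise rotation by $\pi/2$, and put $s=1/\alpha_3$. The control law of \cite{Z}, with a constant $w_d>0$, is
\begin{equation}\label{eq:ctrl}
\vect u_i=\dot{\vect r}_i-k_zz_i^{1/\alpha_2}\vect\varphi_i+(k_\delta\delta_i^s+w_d)\vect\varphi_i^\perp .
\end{equation}
The radial and tangential components of $\vect u_i-\dot{\vect r}_i$ give
\begin{equation}\label{eq:polar}
\dot z_i=-k_zz_i^{1/\alpha_2},\qquad
\dot\theta_i'=\frac{k_\delta\delta_i^s+w_d}{\rho_i'} .
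\end{equation}
We work from \eqref{eq:polar}. The closed loop displayed in \cite[Eq.~(22)]{Z} has an extra factor $1/2$ in $\dot z_i$, and its angular part is valid only for equal radii.

\begin{theorem}\label{th2}
Under Assumptions \ref{a1}--\ref{a4} and the control \eqref{eq:ctrl}, the origin of the $(z,\delta)$ dynamics is finite-time stable. For every admitted initial state, $\rho_i'=\rho_d$ for $t\ge T_2$ and $\bar\theta_i'=a_i$ for $t\ge T_3$, where
\begin{gather*}
T_2=\frac{\|z(0)\|_\infty^{1-1/\alpha_2}}{k_z(1-1/\alpha_2)},\qquad
T_3=T_2+\frac{(2\|\delta(T_2)\|_\infty)^{1-s}}{(1-s)c},\\
c=\frac{2sk_\delta a_*}{\pi^2\rho_d}.
\end{gather*}
\end{theorem}

\begin{proof}
By \eqref{eq:polar}, $|z_i|^{1-1/\alpha_2}$ decreases at the constant rate $k_z(1-1/\alpha_2)$ until it vanishes, and then stays zero. Thus $\rho_i'$ remains positive, and it equals $\rho_d$ from $T_2$ on. From then on,
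\begin{equation}\label{eq:ring}
a_i\dot\delta_i=\frac{k_\delta}{\rho_d}\bigl(\delta_{i_+}^s-\delta_i^s\bigr).
\end{equation}
Under \eqref{eq:ring}, $\min_i\delta_i$ cannot decrease, so the condition $\min_i\delta_i\ge-1$ of nonnegative angles persists. The successors are therefore fixed after $T_2$ under (C2) as well as under (C1).

Apply Lemma~\ref{lem} to $\delta$ with $\mu_i=a_i/(2\pi)$, and let $S$ be a maximizing cut. Suppose $V>0$. All $\delta_i$ lie in $[-V,V]$, where $u^s$ has slope at least $sV^{s-1}$. So \eqref{eq:gap} gives
\[
\delta_i^s-\delta_j^s\ge\frac{sa_*}{\pi}V^s\qquad(i\in S,\ j\notin S).
\]
The successors of the members of $S$ form a set of the same size as $S$. This set differs from $S$, because $i\mapsto i_+$ is a single cycle. When \eqref{eq:ring} is summed over $S$, the indices common to both sets cancel. The others pair off into terms $\delta_j^s-\delta_i^s$ with $i\in S$ and $j\notin S$, and there is at least one pair. By \eqref{eq:rate},
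\[
2\pi h(S)\dot V\le-\frac{k_\delta sa_*}{\pi\rho_d}V^s,
\qquad\text{so}\qquad \dot V\le-cV^s .
\]
Hence $V^{1-s}$ decreases at rate at least $(1-s)c$ while it is positive, and stays zero afterwards. Since $V(T_2)\le2\|\delta(T_2)\|_\infty$ by \eqref{eq:size}, we have $\delta=0$ from $T_3$ on.

It remains to check Lyapunov stability. Each $|z_i|$ is nonincreasing, and $T_2\to0$ as $z(0)\to0$. While $\|z\|_\infty\le\rho_d/2$ and $\|\delta\|_\infty<1$, no overtaking occurs and \eqref{eq:polar} bounds $|\dot\delta_i|$ by a constant $C$. For small initial errors, therefore, $\|\delta\|_\infty\le\|\delta(0)\|_\infty+CT_2$ on $[0,T_2]$. After $T_2$ we have $\|\delta\|_\infty\le V(T_2)$, which is at most twice that bound.
\end{proof}

The final rotation about the estimates has tangential speed $w_d$, that is, angular velocity $w_d/\rho_d$.

\subsection{Bounded error}

Let $\bar\theta_i\in[0,2\pi)$ be the counterclockwise angle at $\bar{\vect q}$ from $\vect p_i$ to $\vect p_{i_+}$. The real errors are
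\[
e_{\rho,i}=\|\vect p_i-\bar{\vect q}\|_2-\rho_d,\qquad
e_{\delta,i}=\bar\theta_i/a_i-1 .
\]

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}--\ref{a4} hold, with estimator \eqref{eq:est} and control \eqref{eq:ctrl}. For $t\ge\max\{T_1,T_3\}$ we have $|e_{\rho,i}|\le\epsilon$, and $|e_{\delta,i}|<2\pi/a_i$ whenever $\bar\theta_i$ is defined. If $\epsilon<\rho_d\sin(a_*/2)$, then $\bar\theta_i$ is defined at all these times and
\[
|e_{\delta,i}|\le\frac2{a_i}\arcsin\frac\epsilon{\rho_d}.
\]
\end{theorem}

\begin{proof}
By Theorems \ref{th1} and \ref{th2}, $\vect p_i-\bar{\vect q}$ lies in the disc of radius $\epsilon$ around $\vect p_i-\vect r_i$, a vector of length $\rho_d$. This gives the first bound. The second holds because $\bar\theta_i,a_i\in[0,2\pi)$.

If $\epsilon<\rho_d\sin(a_*/2)$, the disc avoids the origin and is seen from it under the half-angle $\gamma=\arcsin(\epsilon/\rho_d)<a_*/2$. So $\bar\theta_i$ is congruent modulo $2\pi$ to a number in $[a_i-2\gamma,a_i+2\gamma]$. This interval lies in $(0,2\pi)$, because $a_*\le a_i\le2\pi-a_*$. Hence $|\bar\theta_i-a_i|\le2\gamma$.
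\end{proof}

Any larger constants give the strict inequalities of \cite[Thm.~5]{Z}, and both errors tend to zero with $\epsilon$. The half-angle of the disc is an arcsine, which replaces the arctangent written in that proof.

\section{Example}\label{sec:example}

Let the followers form the path $1,2,\dots,n$. Let one target move with velocity $(\beta,0)$, where $\beta>0$, and be observed only by follower $n$. The first coordinates $x_i$ of $\vect r_i-\bar{\vect q}$ satisfy
\[
\dot x_n=(n-1)\beta-k_e(x_n-x_{n-1})^{1/\alpha_1}.
\]
It follows that every solution has
\begin{equation}\label{eq:lower}
\limsup_{t\to\infty}\max_i|x_i|\ge\frac12\left(\frac{(n-1)\beta}{k_e}\right)^{\alpha_1}.
\end{equation}
Otherwise $x_n$ would be bounded while $\dot x_n$ eventually exceeded a positive constant.

Thus the base $(n-1)\beta/k_e$ in Theorem~\ref{th1} cannot be lowered, and the condition $k_e>(n-1)\beta$ in the second tuning rule is necessary on this graph. For $n\ge5$ and small $\eta$, the bound \eqref{eq:lower} exceeds the value $\bigl((2n\beta+\eta)/(nk_e)\bigr)^{\alpha_1}$ computed in the proof of \cite[Thm.~3]{Z}. That value therefore cannot be recovered under Assumptions \ref{a1}--\ref{a3}, although the theorem as stated there is true by Theorem~\ref{th1}.

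\section{Conclusion}

The convergence of the estimator and of the angular spacing in \cite{Z} rests on one fact: a cut that maximizes the difference of means has a gap. Connectivity supplies an edge across that cut in the first case, and the cycle of successors supplies one in the second. Observation sets that change with time make the estimates \eqref{eq:est} jump, and are not covered here.

\end{document}
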